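\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{OP}{{\sf OP}}
\newcommand{\E}{\mathop{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bd}{{\bf d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Complexity of Shapelet-based Multiple-Instance Learning with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of learning shapelet-based classifiers in Multiple-Instance Learning (MIL) when bags have at most $r$ instances and are separated with margin $\rho$. A polynomial kernel learns a single shapelet in time $r^{O(1/\sqrt\rho)}$, whereas known lower bounds allow time $f(\rho)\poly(r)$. We prove that the exponent $1/\sqrt\rho$ is optimal up to a factor $\ln(1/\rho)$ for every statistical query learner, whatever hypothesis it outputs. The same lower bound holds for time-series shapelets and for intersections of $r$ halfspaces. For the latter it matches, up to the same factor, both the margin-dependent method of Klivans and Servedio and the dimension-dependent bound of Patel and Vempala. If Learning With Errors is exponentially hard, a slightly weaker bound holds for all algorithms. We also prove that convex combinations of shapelets are strictly harder than a single shapelet for statistical query learners. Finally, we settle the complexity of the non-convex weak learning problem of Suehiro et al.: $r^{O(1/\epsilon^2)}$ Gaussian restarts of their algorithm come within $\epsilon$ of the global optimum, and this exponent is optimal under Gap-ETH.
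\end{abstract}

\section{Introduction}
In Multiple-Instance Learning (MIL), introduced by Dietterich et al.~\cite{DLL}, a label is attached to a finite set of instances, called a bag. A widely used hypothesis~\cite{ATH} scores a bag by its best match with a pattern $\bu$, called a \emph{shapelet}:
\begin{equation}\label{eq:single}
h_\bu(B)=\max_{x\in B}\ip{\bu}{\Phi(x)},
\end{equation}
where $\Phi$ is a feature map. When one pattern is not enough, one takes a convex combination~\cite{CBW,Sue}:
\begin{equation}\label{eq:multi}
g(B)=\sum_{\bu}w_\bu h_\bu(B).
\end{equation}

Suehiro et al.~\cite{Sue} allow all shapelets of norm at most one. They prove a generalization bound and reduce training to Difference of Convex (DC) programs of polynomial size, for which their algorithm finds local optima. They leave efficiency on data with many instances as a main open direction.

At a fixed margin, the number of examples needed grows only polylogarithmically with the bag size $r$~\cite{ST}. One may therefore hope for a learner whose running time is a fixed polynomial in $r$, multiplied by some function of the margin. We show that no statistical query learner of this kind exists, and we determine the necessary degree of the polynomial up to a logarithmic factor.

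\subsection{Our Contributions}
The table gives the exponent of $r$ in the complexity of each problem, for large $r$. Here $\rho$ is the margin, $\epsilon$ is the optimization accuracy, and SQ stands for statistical query.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|l|}\hline
Problem & Lower bound & Upper bound & Model\\ \hline
Learning (\ref{eq:single}) & $\Omega(\rho^{-1/2}/\ln\frac1\rho)$ & $O(\rho^{-1/2})$ & SQ\\
Intersections of $r$ halfspaces & $\Omega(\rho^{-1/2}/\ln\frac1\rho)$ & $O(\rho^{-1/2})$ & SQ\\
Learning (\ref{eq:multi}) & $\Omega(\rho^{-2/3}/\ln^{4/3}\frac1\rho)$ & $O(\rho^{-2})$ & SQ\\
The DC program & $\Omega(\epsilon^{-2})$ & $O(\epsilon^{-2})$ & time, Gap-ETH\\ \hline
\end{tabular}
\end{center}

Our main result is the lower bound in the first two rows (Theorem~\ref{theo:main} and Corollary~\ref{coro:poly}). It is unconditional and places no restriction on the output hypothesis. It holds even when every instance is at distance at least $\rho$ from the decision boundary. With the companion bounds for small bags, it determines the logarithm of the SQ complexity of (\ref{eq:single}) up to a factor $O(\ln^3(1/\rho))$, whatever the relation between $r$ and $\rho$.

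We extend the bound to arbitrary algorithms under exponential hardness of Learning With Errors (LWE), losing a factor polylogarithmic in $\ln r/\sqrt\rho$ in the exponent (Theorem~\ref{theo:lwe}). In particular, polynomial-time learning is then impossible already at margin $(\ln\ln r)^{-9}$.

The third row shows that passing from (\ref{eq:single}) to (\ref{eq:multi}) raises the exponent (Theorem~\ref{theo:multi}). The last row gives the algorithm of~\cite{Sue} a global guarantee for every kernel, by changing only its initialization, and shows that this guarantee has the best possible form (Theorems~\ref{theo:eth} and~\ref{theo:restart}).

\subsection{Comparison to Related Work for MIL}
When the instances of a bag are independent, MIL reduces to learning with random one-sided noise~\cite{BK}. Like~\cite{ST,Sue}, we allow arbitrary distributions over bags. In that setting Sabato and Tishby~\cite{ST} give a learner that calls a noise-tolerant learner for single instances. Goel and Klivans~\cite{GK} give polynomial-time algorithms at constant margin. Our results show that the degree of such polynomials must grow as the margin shrinks, at least for SQ learners.

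Finding a shapelet consistent with a sample is NP-hard~\cite{DST}. That result restricts the form of the hypothesis, so it does not apply to set kernels~\cite{GFKS}, boosting, or other improper learners. For proper learning with a margin, the exponent $1/\rho^2$ appears in the work of Gottlieb et al.~\cite{GKKN} on polyhedra and of Diakonikolas et al.~\cite{DKM} on noisy halfspaces. These are the closest precedents for the last row of the table.

\subsection{Connection between MIL and Intersections of Halfspaces}
The condition $h_\bu(B)\le0$ says that the point $\bu$ lies in the intersection of the halfspaces given by $B$. Exchanging the roles of concept and example turns MIL into the problem of learning an intersection of $r$ halfspaces.

Klivans and Servedio~\cite{KSe} gave two algorithms for that problem with a margin, based on Chebyshev polynomials and on rational approximation. Our upper bounds for (\ref{eq:single}) are their constructions, applied to bags. Patel and Vempala~\cite{PV} recently obtained time $\poly(r,1/\rho)\exp(O(\sqrt{\ell\ln r\ln(1/\rho)}))$ at constant accuracy in dimension $\ell$. Lower bounds for improper learning were proved by Klivans and Sherstov~\cite{KS07,KS09}, Daniely and Vardi~\cite{DV}, and Tiegel~\cite{Tie}. To our knowledge, their hard instances all have $r$ at most polynomial in $1/\rho$. They therefore do not exclude time $f(\rho)\poly(r,\ell)$.

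We borrow two ideas. The first is to test a guessed value of an inner product by one quadratic inequality, as in~\cite{KS09,Tie}. The second is to guess many inner products at once and protect the guess by an error-correcting code. This is the Merlin--Arthur protocol of Aaronson and Wigderson~\cite{AW}, which was used in~\cite{ARW,Rub,AR} for the worst-case hardness of approximate similarity search. Abboud and Ron-Zewi~\cite{AR} obtain there a quadratic relation, like ours, between the gap and the length of the guess. Our LWE reduction uses this protocol directly. Our SQ construction replaces the algebraic code by a single random congruence, which keeps every instance away from the boundary.

\section{Preliminaries}
Let $K$ be a kernel with $K(x,x)\le1$. We identify an instance $x$ with $\Phi(x)$, so instances lie in the unit ball $U$ of a Hilbert space. A bag is a nonempty set of at most $r$ instances, where $r\ge2$. Let $H_U=\{h_\bu\mid\bu\in U\}$. The letters $c$ and $C$ denote small and large positive absolute constants, which may differ between statements. All our lower bounds use the linear kernel.

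\begin{defi}
A distribution $D$ over labeled bags $(B,y)$, $y\in\{-1,1\}$, is \emph{$\rho$-separable} by a class $H$ if some $g\in H$ satisfies $yg(B)\ge\rho$ almost surely. A \emph{learner} must output, for every such $D$ and with probability at least $2/3$, a classifier of any form with error at most $1/4$.
\end{defi}

An SQ learner~\cite{Kea} accesses $D$ by submitting functions $\psi(B,y)\in[-1,1]$. It receives arbitrary answers within a given tolerance of $\E_D\psi$. Its computation is unrestricted.

\begin{defi}
$\SQ_1(r,\rho)$ is the least $M$ such that, in every finite dimension, some learner for the distributions $\rho$-separable by $H_U$ makes at most $M$ queries of tolerance $1/M$. We define $\SQ_{\conv}(r,\rho)$ in the same way for $\conv(H_U)$, and use the term \emph{SQ complexity} likewise for other problems.
\end{defi}

Two theorems rely on the following assumptions, one on each.

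\begin{assu}[Gap-ETH~\cite{Din,MR}]\label{assu:eth}
There are $\delta,\eta>0$ such that no randomized algorithm running in time $O(2^{\eta n})$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses.
\end{assu}

\begin{assu}[Exponential LWE]\label{assu:lwe}
There is $\eta>0$ with the following property. For every large $n$ there are a prime $p\in[n^2,2n^2]$ and a distribution of integer errors $e$, with $\Pr[|e|\ge p/8]\le2^{-n}$, such that no circuit of size $2^{\eta n}$ distinguishes independent samples $(a,a\cdot s+e)$ from uniform samples with advantage $1/2$. Here each $a$ and the common secret $s$ are uniform in $\Z_p^n$.
\end{assu}

With discrete Gaussian errors of standard deviation $n$, this is the exponential form of the assumption of Regev~\cite{Reg}.

\section{Optimization Problem Formulation}
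Given a sample $((B_1,y_1),\dots,(B_m,y_m))$ and $\nu\in(0,1]$, the soft margin problem of~\cite{Sue} can be written as
\begin{equation}\label{eq:soft}
\max_{g\in\conv(H_U)}\ \min_{\bd\in\mathcal D}\ \sum_{i=1}^m d_iy_ig(B_i),
\qquad
\mathcal D=\Big\{\bd\ \Big|\ 0\le d_i\le\tfrac1{\nu m},\ \sum_i d_i=1\Big\}.
\end{equation}
Boosting reduces it to the following DC program.

\begin{OP}[Weak Learning Problem]\label{op}
Given a probability vector $\bd$, maximize
\[
F(\bu)=\sum_{i=1}^m d_iy_ih_\bu(B_i)\quad\text{subject to}\quad\|\bu\|\le1.
\]
\end{OP}

A solution is \emph{$\epsilon$-optimal} if its value is within an additive $\epsilon$ of the maximum. The representer theorem of~\cite{Sue} makes \textsf{OP}~\ref{op} finite-dimensional, but the problem remains hard.

\begin{theo}\label{theo:eth}
Under Assumption~\ref{assu:eth}, for every fixed $\epsilon\le c$, no randomized algorithm finds an $\epsilon$-optimal solution of \textsf{OP}~\ref{op} in time $O(r^{c/\epsilon^2})$. This holds even for inputs of size at most $r^2$ that consist of $O(\epsilon^{-6})$ positive bags.
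\end{theo}

The proof is in Appendix~\ref{app:eth}.

\section{Algorithms}
One step of the DC algorithm selects an instance in each positive bag and solves the remaining convex program. Algorithm~\ref{alg} lets a Gaussian shapelet make the selection.

\begin{algorithm}[ht]
\caption{WeakLearn with a Gaussian Start}\label{alg}
\begin{algorithmic}[1]
\State Draw a standard Gaussian vector $\xi$ in the span of the training instances.
\State For each positive bag $B_i$, let $x_i(\xi)=\arg\max_{x\in B_i}\ip{\xi}{x}$.
\State Return a maximizer over $\|\bu\|\le1$ of the concave function
\Statex \h​space{2em}$\displaystyle F_\xi(\bu)=\sum_{i:y_i=1}d_i\ip{\bu}{x_i(\xi)}-\sum_{i:y_i=-1}d_ih_\bu(B_i).$
\end{algorithmic}
\end{algorithm}

The values $\ip{\xi}{x}$ form a Gaussian vector whose covariance is the kernel matrix, and the last step is a second-order cone program. So the algorithm needs only kernel values, and it reaches accuracy $\epsilon$ in the last step in time $\poly(m,r,1/\epsilon)$.

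\begin{theo}\label{theo:restart}
Let $0<\epsilon\le1$. For every kernel and sample, Algorithm~\ref{alg} returns an $\epsilon$-optimal solution of \textsf{OP}~\ref{op} with probability at least $\frac14r^{-8/\epsilon^2}$. Consequently, $\epsilon$-optimal solutions of \textsf{OP}~\ref{op} and of \textup{(\ref{eq:soft})} can be found with probability $2/3$ in time $r^{O(1/\epsilon^2)}\poly(m)$.
\end{theo}

Further DC steps never decrease $F$, so they preserve the guarantee. If the output need not consist of shapelets, we can instead use a linear classifier on features of the whole bag.

\begin{theo}\label{theo:upper}
For $r\ge2$ and $\rho\le1/2$,
\begin{enumerate}
\item[(i)] $\ln\SQ_1(r,\rho)\le C\ln r/\sqrt\rho$,
\item[(ii)] $\ln\SQ_1(r,\rho)\le Cr\ln r\ln^2(1/\rho)$,
\item[(iii)] $\ln\SQ_{\conv}(r,\rho)\le C\ln r/\rho^2$.
\end{enumerate}
The bounds (i) and (ii) also hold for the logarithm of the running time of a learner that uses random examples and kernel evaluations.
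\end{theo}

Parts (i) and (ii) follow~\cite{KSe}. Part (iii) uses the scores of random Gaussian shapelets as features, much as random convolutional filters are used in practice~\cite{DPW}. Both theorems are proved in Appendix~\ref{app:alg}.

\section{Lower Bounds for the Hypothesis Classes}
We now state the main result.

\begin{theo}[Single shapelet]\label{theo:main}
For all $\rho\le c$ and $r\ge C$,
\[
\ln\SQ_1(r,\rho)\ \ge\ c\min\Big\{r,\ \frac{\ln r}{\sqrt\rho\,\ln(1/\rho)}\Big\}.
\]
In particular, for $r\ge1/\rho$,
\[
r^{c/(\sqrt\rho\,\ln(1/\rho))}\ \le\ \SQ_1(r,\rho)\ \le\ r^{C/\sqrt\rho}.
\]
The lower bound holds even if the target $\bu$ satisfies $|\ip{\bu}{x}|\ge\rho$ for every instance $x$, and each positive bag has exactly one instance of positive score.
\end{theo}

The idea is as follows. The target hides $N$ sign vectors of length $T$, and an example supplies $N$ more. The label says whether the vector of their $N$ inner products satisfies a given linear congruence. Statistical queries need $e^{\Omega(NT)}$ effort to detect this. The bag lists all solutions of the congruence, and there are only $T^{O(N)}$ of them. The shapelet compares each listed solution with the true vector. Every wrong solution is at squared distance $\Omega(N)$ from the true one, so the comparison has margin $\Omega(1/T^2)$, \emph{however large $N$ is}. We can thus fix $T$ by the margin and let $N$ grow with $\ln r$. The details are in Appendix~\ref{app:main}.

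The construction can be transposed. Say that a distribution of labeled points $(x,y)$ in the unit ball is \emph{$\rho$-separable by $r$ halfspaces} if $y\max_{j\le r}\ip{w_j}{x}\ge\rho$ almost surely, for some $w_1,\dots,w_r$ of norm at most one.

\begin{coro}[Intersections of halfspaces]\label{coro:poly}
Let $\rho\le c$, $r\ge\rho^{-C}$ and $\ell\ge C\ln r$. The SQ complexity of learning distributions on $\R^\ell$ that are $\rho$-separable by $r$ halfspaces is at least
\[
\exp\bigg(c\min\bigg\{\frac{\ln r}{\sqrt\rho\,\ln(1/\rho)},\ \sqrt{\frac{\ell\ln r}{\ln(1/\rho)}}\bigg\}\bigg).
\]
This holds even if every point is at distance at least $\rho$ from every defining hyperplane. In every dimension the SQ complexity is at most $r^{C/\sqrt\rho}$.
\end{coro}

With many shapelets, a larger margin can be obtained by averaging.

\begin{theo}[Multiple shapelets]\label{theo:multi}
For all $\rho\le c$ and $r\ge\rho^{-C}$,
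\[
\ln\SQ_{\conv}(r,\rho)\ \ge\ \frac{c\ln r}{\rho^{2/3}\ln^{4/3}(1/\rho)}.
\]
\end{theo}

By Theorem~\ref{theo:upper}(i), $\SQ_{\conv}$ is therefore not bounded by any polynomial in $\SQ_1$. The proof is in Appendix~\ref{app:multi}.

Like parities, the distributions behind these results can be learned by Gaussian elimination, which is not an SQ algorithm. To cover all algorithms we use a different instance. Running time below includes the time to evaluate the output hypothesis.

\begin{theo}[All algorithms]\label{theo:lwe}
Let $\Lambda=\ln r/\sqrt\rho$, and suppose that $\Lambda\ge C$, $\ln r\ge C\ln^3\Lambda$ and $\rho^{-1/2}\ge C\ln^4\Lambda$. Under Assumption~\ref{assu:lwe}, every learner for the distributions $\rho$-separable by $H_U$, in dimension $\poly(\Lambda)$, takes time at least
\[
\exp\big(c\,\Lambda/\ln^4\Lambda\big).
\]
\end{theo}

The upper bound in Theorem~\ref{theo:upper}(i) is $\exp(C\Lambda)$. For $\rho=(\ln\ln r)^{-9}$ the lower bound is $r^{\Omega(\sqrt{\ln\ln r})}$. The proof is in Appendix~\ref{app:lwe}.

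\paragraph{Comparison with the existing bounds}
Tiegel~\cite{Tie} shows that SQ learners for $r$ halfspaces in $\R^\ell$ need tolerance $\ell^{-\Omega(r)}$ or $2^{\ell^{\Omega(1)}}$ queries, when $r$ is at most a small power of $\ell$. The margin of his instances tends to zero with the dimension. The case $r\le\poly(1/\rho)$ of Theorem~\ref{theo:main} is of this known kind, and we include it for completeness. The new part is the factor $\ln r$ for all larger $r$. At a fixed margin, it turns a constant lower bound into a polynomial of nearly optimal degree. Multiplying the two exponents in Corollary~\ref{coro:poly} by $\ln(1/\rho)$ gives $\ln r/\sqrt\rho$ and $\sqrt{\ell\ln r\ln(1/\rho)}$. These are the exponents of the Chebyshev method of~\cite{KSe} and of the running time in~\cite{PV}.

\section{SL by MIL}
In Shapelet Learning (SL)~\cite{YK}, a time series $\tau\in\R^L$ is viewed as the bag $B_\tau$ of its windows of a given length. The basic classifier is the sign of
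\begin{equation}\label{eq:ts}
g(\tau)=\vartheta-\min_{x\in B_\tau}\|s-x\|^2 .
\end{equation}
The windows overlap, so these bags are special. This does not make them easier. We fix the scale by requiring $\|s\|\le4$, $\|x\|\le4$ for all windows $x$, and $0\le\vartheta\le64$.

\begin{coro}\label{coro:ts}
For $\rho\le c$ and $L\ge\rho^{-C}$, the SQ complexity of learning time series of length $L$ that are $\rho$-separable by \textup{(\ref{eq:ts})}, for the worst window length, lies between $L^{c/(\sqrt\rho\,\ln(1/\rho))}$ and $L^{C/\sqrt\rho}$.
\end{coro}

The proof is in Appendix~\ref{app:coro}.

\section{Conclusion and Future Work}
We determined, up to a factor $\ln(1/\rho)$, the exponent of the bag size in SQ learning of a single shapelet. The same answer holds for time series and for intersections of halfspaces. We also showed that multiple shapelets are harder, and found the optimal exponent for the weak learning problem under Gap-ETH.

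Several gaps remain. For multiple shapelets, the exponent lies between roughly $\rho^{-2/3}$ and $\rho^{-2}$. Our bound for all algorithms needs a margin that tends to zero, although very slowly. Finally, our results do not decide whether bags of size two can be learned in time polynomial in the dimension and $1/\rho$. That question contains the open problem of learning two halfspaces with a margin~\cite{DMRT}.

\appendix

\section{Proof of Theorem~\ref{theo:eth}}\label{app:eth}
By standard linear-size reductions~\cite{Fei}, we may assume in Assumption~\ref{assu:eth} that each clause has three literals and each variable occurs exactly five times. Let $k=\lfloor(\delta/7\epsilon)^2\rfloor$. By halving $\delta$ in advance and adding $O(k)$ fresh variables in satisfiable clauses, we may also assume that $k$ divides $n$.

Split the variables into $k$ equal blocks. The \emph{type} of a clause is the triple $t=(l_1,l_2,l_3)$ of the blocks of its literals. Let $d_t$ be the fraction of clauses of type $t$. For assignments $a_1,a_2,a_3\in\{0,1\}^{n/k}$ to these blocks, let $w_t(a_1,a_2,a_3)$ be the fraction of clauses of type $t$ that are satisfied when the $j$-th literal is evaluated under $a_j$. For each type that occurs, create a positive bag of weight $d_t$ with the instances
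\[
\tfrac13\,w_t(a_1,a_2,a_3)\,(e_{l_1,a_1}+e_{l_2,a_2}+e_{l_3,a_3}),
\]
where the $e_{l,a}$ are orthonormal. There are at most $k^3$ bags, each of size at most $r=2^{3n/k}$. For large $n$ the input has size at most $r^2$.

Exchanging the two maximizations gives $\max F=\max\|z\|$, where $z=\sum_td_tx_t$ and $x_t$ is any instance of bag $t$. Each block contains a $1/k$ fraction of the literal occurrences, so $\sum_az_{l,a}\le1/k$ for each $l$.

If the formula is satisfiable, select all instances according to a satisfying assignment. Then $z$ has $k$ entries equal to $1/k$, and $\max F\ge k^{-1/2}$.

Suppose instead that every assignment violates a $\delta$ fraction of the clauses. Given any selection, let $a^*_l$ maximize $z_{l,a}$, and let $w_t^*$ be the value of $w_t$ under the assignment $(a_l^*)_l$. Bag $t$ contributes $d_tw_t^*$ to $\sum_lz_{l,a^*_l}$ if its three selected assignments agree with $a^*$, and at most $2d_t/3$ otherwise. Hence
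\[
\|z\|^2\le\frac1k\sum_lz_{l,a_l^*}\le\frac1k\sum_td_t\,\frac{2+w_t^*}3\le\frac{1-\delta/3}k .
\]
So $\max F\le k^{-1/2}(1-\delta/6)<k^{-1/2}-\epsilon$.

The value of an $\epsilon$-optimal solution therefore distinguishes the two cases. Since $k\epsilon^2\ge\delta^2/100$, the total time $\poly(r)+O(r^{c/\epsilon^2})$ is $O(2^{\eta n})$ when $c$ is small enough. \qed

\section{Proofs of Theorems~\ref{theo:restart} and~\ref{theo:upper}}\label{app:alg}
We use two standard facts about a standard Gaussian vector $\xi$. First, $\E h_\xi(B)\le\sqrt{2\ln r}$ for every bag $B$. Second, for $\bu\in U$, the density of $\xi+\tau\bu$ with respect to the law of $\xi$ is
\begin{equation}\label{eq:shift}
W_\bu(\xi)=\exp\big(\tau\ip{\xi}{\bu}-\tau^2\|\bu\|^2/2\big),\qquad\text{and}\qquad\E W_\bu^2\le e^{\tau^2}.
\end{equation}
We use this shift as in the usual proof of the dual Sudakov inequality~\cite{LT}.

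\begin{proof}[Proof of Theorem~\ref{theo:restart}]
Let $\bu^*$ be optimal. By projection we may assume that it lies in the span of the instances. Let $x_i^*$ attain $h_{\bu^*}(B_i)$, and put
\[
\Gamma(\xi)=\sum_{i:y_i=1}d_i\ip{\bu^*}{x_i^*-x_i(\xi)}\ge0 .
\]
The output $\hat\bu$ satisfies $F(\hat\bu)\ge F_\xi(\hat\bu)\ge F_\xi(\bu^*)=F(\bu^*)-\Gamma(\xi)$.

Let $\tau=2\sqrt{2\ln r}/\epsilon$ and $\xi'=\xi+\tau\bu^*$. From $\ip{\xi'}{x_i(\xi')}\ge\ip{\xi'}{x_i^*}$ we get
\[
\tau\ip{\bu^*}{x_i^*-x_i(\xi')}\le h_\xi(B_i)-\ip{\xi}{x_i^*}.
\]
Thus $\E\Gamma(\xi')\le\epsilon/2$. By Markov's inequality, (\ref{eq:shift}) and Cauchy--Schwarz,
\[
\tfrac12\le\Pr[\Gamma(\xi')\le\epsilon]\le e^{\tau^2/2}\Pr[\Gamma(\xi)\le\epsilon]^{1/2}.
\]
Since $e^{\tau^2}=r^{8/\epsilon^2}$, the first claim follows. Taking the best of repeated runs amplifies the success probability.

For (\ref{eq:soft}), let $V$ be its optimum and let $J=\lceil2m/\epsilon^2\rceil$. Run online gradient descent on $\mathcal D$ for $J$ rounds. In round $t$, find an $\epsilon$-optimal $\bu_t$ for the current weights $\bd_t$, and use the loss vector $(y_ih_{\bu_t}(B_i))_i$. The loss in each round is at least $V-\epsilon$, and the regret is $O(\sqrt{mJ})$~\cite{Zin}. Hence $J^{-1}\sum_th_{\bu_t}$ has value at least $V-O(\epsilon)$. Rescaling $\epsilon$ absorbs the constant and the error in solving the convex programs.
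\end{proof}

The next lemma is standard. We include its proof to show that the dimension plays no role.

\begin{lemm}\label{lemm:margin}
Let $\Psi$ be a known map from bags to the unit ball of a separable Hilbert space. The distributions for which $y\ip{w}{\Psi(B)}\ge\kappa$ almost surely, for some $\|w\|\le1$, have SQ complexity $\poly(1/\kappa)$.
\end{lemm}
\begin{proof}
Take $J=\lceil(48/\kappa)^2\rceil$ independent standard Gaussian linear functionals $G_j$, and put $f_j(B)=\sign\,G_j(\Psi(B))$. For each labeled bag satisfying the margin condition,
\[
\E\big[y\,\sign(G_j(w))f_j(B)\big]\ge\tfrac2\pi\arcsin\kappa\ge\kappa/2 .
\]
The average $f=J^{-1}\sum_j\sign(G_j(w))f_j$ has variance at most $1/J$ at each bag. Its hinge loss $\E_D(1-2yf/\kappa)_+$ therefore has expectation at most $2/(\kappa\sqrt J)\le1/24$. So it is at most $1/8$ with probability at least $2/3$.

Minimize this convex loss over $J^{-1}\sum_ja_jf_j$, $a\in[-1,1]^J$, to accuracy $1/8$ by projected subgradient descent. Each coordinate of a subgradient is a scaled statistical query, and $\poly(1/\kappa)$ queries of tolerance $\poly(\kappa)$ suffice. The classification error is at most the hinge loss.
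\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
In each case we construct a feature map, normalize it, and apply Lemma~\ref{lemm:margin}. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$.

(i) Let $k=\lceil\ln(4r)/\sqrt\rho\rceil$ and $P(t)=\mathrm{Ch}_k(1+\rho+t)^2$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial. Then $P\ge0$ everywhere and $P\le1$ on $[-1,-\rho]$. Also $P\ge4r^2$ on $[\rho,1]$, because $\mathrm{Ch}_k(1+2\rho)\ge\frac12(1+2\sqrt\rho)^k\ge2r$. Hence
\[
y\Big(\sum_{x\in B}P(\ip{\bu}{x})-r-1\Big)\ge1 .
\]
The Chebyshev recurrence gives $\|P\|_1\le49^k$. The expression in parentheses is linear in the features $1$ and $\sum_{x\in B}x^{\otimes j}$, $0\le j\le2k$. Both the features and the weights have norm $e^{O(k)}$.

(ii) We use the rational approximation of~\cite{BRS,KSe}. Let $I=\lceil\log_2(1/\rho)\rceil$, $k=\lceil\log_2(2r)\rceil$ and
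\[
P(t)=\prod_{i=0}^I\big((t+2^{-i})^2+4^{-i}\big)^k .
\]
For $t\in[\rho,1]$, each factor is at least its value at $-t$. For the $i$ with $2^{-i}\le t\le2^{1-i}$, it is at least $2^k$ times that value. So $P(t)/P(-t)\ge2r$.

List the bag as $x_1,\dots,x_r$, with repetitions if necessary, and put $t_j=\ip{\bu}{x_j}$. Then $\sum_jP(t_j)/P(-t_j)-1$ is at most $-1/2$ on negative bags and at least $1$ on positive bags. Multiply it by $\prod_jP(-t_j)\ge4^{-rkI(I+1)}$. The result is a polynomial $Q$ of degree at most $2k(I+1)$ in each $t_j$, with $\|Q\|_1\le(r+1)5^{rk(I+1)}$. It is linear in the features $\bigotimes_jx_j^{\otimes e_j}$, $0\le e_j\le2k(I+1)$, with normalized margin $e^{-O(rkI^2)}$.

In (i) and (ii), inner products of feature vectors are computable from kernel values in time polynomial in $r$ and the degree. The kernel Perceptron then gives the running times.

(iii) Let $\Psi(B)$ be the function $\xi\mapsto h_\xi(B)$ in Gaussian $L_2$. Its norm is at most $\sqrt r$. With $\tau=2\sqrt{2\ln r}/\rho$,
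\[
\ip{W_\bu}{\Psi(B)}=\E h_{\xi+\tau\bu}(B)\in\big[\tau h_\bu(B),\ \tau h_\bu(B)+\sqrt{2\ln r}\,\big].
\]
If $\sum w_\bu h_\bu$ has margin $\rho$, then $W=\sum w_\bu W_\bu$ satisfies $y\ip{W}{\Psi(B)}\ge\sqrt{2\ln r}\ge1$. By (\ref{eq:shift}), $\|W\|\le r^{4/\rho^2}$.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}
We begin with the usual criterion for SQ lower bounds (cf.~\cite{BFJ}).

\begin{lemm}\label{lemm:sq}
Let $D_\sigma$ be a random admissible distribution for a learning problem. Let $D_0$ be a distribution under which $y$ is uniform and independent of the example. Suppose that
\[
\E_\sigma\big|\E_{D_\sigma}\psi-\E_{D_0}\psi\big|\le\kappa
\]
for every query $\psi$. Then the SQ complexity $M$ satisfies $(M^2+2)\kappa\ge2/3$.
\end{lemm}
\begin{proof}
Let the oracle answer $\E_{D_0}\psi$ whenever this answer is valid. Fix the learner's coins and run it with these answers. This determines at most $M$ queries and a hypothesis $f$, independently of $\sigma$. By Markov's inequality, each answer is invalid for $D_\sigma$ with probability at most $M\kappa$. Since $\E_{D_0}[yf]=0$, we have $\E_{D_\sigma}[yf]\ge1/2$ with probability at most $2\kappa$. So the learner succeeds with probability at most $(M^2+2)\kappa$.
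\end{proof}

For $\sigma=(\sigma_1,\dots,\sigma_N)$ and $\alpha=(\alpha_1,\dots,\alpha_N)$, with all blocks in $[-1,1]^T$, write
\[
z^*=z^*(\sigma,\alpha)=\big(\ip{\sigma_j}{\alpha_j}\big)_{j=1}^N,\qquad
\Delta(z)=\frac{\|z-z^*\|^2}N .
\]
The next lemma lets a shapelet check a guess $z$ for $z^*$. Its scale does not depend on $N$.

\begin{lemm}\label{lemm:lin}
Let $0<\theta\le1$. There are vectors $\bu(\sigma)$ and $x(\alpha,z)$, for $z\in[-T,T]^N$, in the unit ball of $\R^{N(T+1)^2+1}$ such that
\[
\ip{\bu(\sigma)}{x(\alpha,z)}=\frac{\theta/2-\Delta(z)}{8T^2}.
\]
There is also a fixed unit vector $x_0$ with $\ip{\bu(\sigma)}{x_0}=-1/\sqrt2$ for all $\sigma$.
\end{lemm}
\begin{proof}
Put $f_j=(\sigma_j,\sqrt T)/\sqrt{2T}$ and $g_j=(\alpha_j,-z_j/\sqrt T)/\sqrt{2T}$. These have norm at most one, and $\ip{f_j}{g_j}=(z_j^*-z_j)/(2T)$. Take
\[
\bu(\sigma)=\frac1{\sqrt2}\Big(\frac{(f_j\otimes f_j)_j}{\sqrt N},\ 1\Big),\qquad
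x(\alpha,z)=\frac1{\sqrt2}\Big(-\frac{(g_j\otimes g_j)_j}{\sqrt N},\ \frac{\theta}{8T^2}\Big),
\]
and $x_0=(0,-1)$.
\end{proof}

We now choose the congruence. Property (a) below gives the margin, and property (b) gives the hardness. Let $\mu(\phi)=\max\{|\cos\phi|,|\sin\phi|\}$.

\begin{lemm}\label{lemm:cong}
Let $\theta=10^{-3}$. There is an absolute constant $N_0$ such that, for $N=1$ and for every $N\ge N_0$, there exist a prime $p\le3\cdot1.03^N$, a vector $v\in\Z_p^N$ and a residue $\omega\in\Z_p$ with the following properties.
\begin{enumerate}
\item[(a)] If $z\in\Z^N$ and $\|z\|^2<\theta N$, then $v\cdot z\ne\omega$ in $\Z_p$. If moreover $z\ne0$, then $v\cdot z\ne0$.
\item[(b)] For every nonzero $k\in\Z_p$, $\ \prod_{j=1}^N\mu(2\pi kv_j/p)\le0.95^N$.
\end{enumerate}
\end{lemm}
\begin{proof}
For $N=1$ take $p=3$ and $v=\omega=1$. For large $N$, take a prime $p\in[1.03^N,3\cdot1.03^N]$ and choose $v$ uniformly at random.

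The number of $z\in\Z^N$ with $\|z\|^2<\theta N$ is at most
\[
e^{6\theta N}\Big(\sum_{t\in\Z}e^{-6t^2}\Big)^N\le1.012^N .
\]
Each nonzero one is nonzero modulo $p$, so it satisfies $v\cdot z=0$ with probability $1/p$. With probability $1-o(1)$, none does. These vectors also give fewer than $p$ residues $v\cdot z$, so a suitable $\omega$ exists.

The mean of $\mu$ over the circle is $2\sqrt2/\pi<0.901$. For $k\ne0$, the residues $kv_j$ are independent and uniform. So for large $p$, the product in (b) has expectation at most $0.91^N$. By Markov's inequality and a union bound, (b) fails with probability at most $p\,(0.91/0.95)^N=o(1)$.
\end{proof}

\begin{defi}\label{def:hard}
Fix $\sigma\in\{-1,1\}^{N\times T}$. Under $P_\sigma$, the triple $(\alpha,\beta,y)$ has independent uniform $\alpha\in\{-1,1\}^{N\times T}$ and $y\in\{-1,1\}$, and
\[
\beta=v\cdot z^*(\sigma,\alpha)+\omega\,{\bf 1}[y=-1]\ \in\Z_p .
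\]
Under $P_0$, all three entries are independent and uniform. The \emph{list} of $\beta$ is
\[
\mathcal Z(\beta)=\{z\in\Z^N\cap[-T,T]^N\mid v\cdot z=\beta\}.
\]
\end{defi}

By Lemma~\ref{lemm:cong}(a), applied to $z-z^*$, the following always holds under $P_\sigma$:
\begin{equation}\label{eq:gap}
z^*\in\mathcal Z(\beta)\iff y=1,\qquad\text{and}\qquad
\Delta(z)\ge\theta\ \text{ for all }z\in\mathcal Z(\beta)\setminus\{z^*\}.
\end{equation}

\begin{lemm}\label{lemm:hide}
Let $T\ge2$ and let $\sigma$ be uniform. For every function $\psi(\alpha,\beta,y)\in[-1,1]$,
\[
\E_\sigma\big|\E_{P_\sigma}\psi-\E_{P_0}\psi\big|\le3\cdot0.97^{NT}.
\]
\end{lemm}
\begin{proof}
Expand $\psi=\sum_{k\in\Z_p}\psi_k(\alpha,y)e^{2\pi ik\beta/p}$, where $|\psi_k|\le1$. The term $k=0$ gives $\E_{P_0}\psi$. For $k\ne0$, let $\phi_j=2\pi kv_j/p$ and
\[
f_k(\alpha)=\E_y\,\psi_k(\alpha,y)\,e^{2\pi ik\omega{\bf 1}[y=-1]/p}.
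\]
The $k$-th term of $\E_{P_\sigma}\psi$ equals
\[
(A_kf_k)(\sigma):=\E_\alpha\Big[f_k(\alpha)\prod_{j=1}^N\prod_{t=1}^Te^{i\phi_j\sigma_{j,t}\alpha_{j,t}}\Big].
\]
For signs $a$ and $b$ we have $e^{i\phi ab}=\cos\phi+i\,ab\sin\phi$. So $A_k$ is a tensor product of operators on functions of one sign. Each is diagonal in the orthonormal basis $\{1,a\}$, with eigenvalues $\cos\phi_j$ and $i\sin\phi_j$. By Lemma~\ref{lemm:cong}(b), the norm of $A_k$ on $L_2$ is $\prod_j\mu(\phi_j)^T\le0.95^{NT}$.

Since $|f_k|\le1$, we get $\E_\sigma|A_kf_k|\le0.95^{NT}$. Summing over $k$ gives the bound $3\cdot1.03^N\cdot0.95^{NT}\le3\cdot0.97^{NT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Map $(\alpha,\beta)$ to the bag
\[
B=\{x_0\}\cup\{x(\alpha,z)\mid z\in\mathcal Z(\beta)\}.
\]
This map does not depend on $\sigma$, and $|B|\le(2T+2)^N$. By (\ref{eq:gap}) and Lemma~\ref{lemm:lin}, a positive bag has one instance whose score under $\bu(\sigma)$ is $\theta/(16T^2)$. Every other instance, in a bag of either label, has score at most $-\theta/(16T^2)$.

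A query on labeled bags is a function of $(\alpha,\beta,y)$. Lemmas~\ref{lemm:sq} and~\ref{lemm:hide} therefore give SQ complexity at least $e^{cNT}$, once $T$ exceeds an absolute constant.

It remains to choose $N$ and $T$. Let $T_0=\lfloor\sqrt{\theta/(48\rho)}\rfloor$. For small $\rho$, it is large and satisfies $2T_0+2\le1/\rho$.
\begin{itemize}
\item If $r\ge\rho^{-N_0}$, take $T=T_0$ and $N=\lfloor\ln r/\ln(1/\rho)\rfloor\ge N_0$.
\item Otherwise take $N=1$ and $T=\min\{T_0,\lfloor r/2\rfloor-1\}$. In this case $\ln r/\ln(1/\rho)<N_0$.
\end{itemize}
In both cases the bags have size at most $r$, the margin is at least $\rho$, and
\[
NT\ge c\min\{r,\ \ln r/(\sqrt\rho\,\ln(1/\rho))\}.
\]
For $r\ge1/\rho$ the second term is the smaller one, because $r/\ln r$ is increasing. The upper bound is Theorem~\ref{theo:upper}(i).
\end{proof}

\section{Proofs of Corollaries~\ref{coro:poly} and~\ref{coro:ts}}\label{app:coro}
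\begin{proof}[Proof of Corollary~\ref{coro:poly}]
Choose unit vectors $q_\beta\in\R^{O(N)}$, $\beta\in\Z_p$, with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Apply Lemma~\ref{lemm:lin} with $\sigma$ and $\alpha$ exchanged. Map $(\alpha,\beta)$ to the point $X$, and define one normal vector for each $z\in\Z^N\cap[-T,T]^N$:
\[
X=\frac{(\bu(\alpha),\,q_\beta,\,1)}{\sqrt3},\qquad
w_z=\frac{(x(\sigma,z),\,q_{v\cdot z},\,-1)}{\sqrt3}.
\]
If $z\in\mathcal Z(\beta)$, then $\ip{w_z}{X}=(\theta/2-\Delta(z))/(24T^2)$. Otherwise $\ip{w_z}{X}\le-1/7$. By (\ref{eq:gap}), all these values have magnitude at least $\theta/(48T^2)$, and one of them is positive exactly when $y=1$.

The dimension is $O(NT^2)$. Take $N=\lfloor\ln r/\ln(1/\rho)\rfloor$ and $T=\min\{T_0,\lfloor c\sqrt{\ell/N}\rfloor\}$. Lemmas~\ref{lemm:sq} and~\ref{lemm:hide} give the lower bound. For the upper bound, use the proof of Theorem~\ref{theo:upper}(i), summing over the normals and taking the tensor powers of the point as features.
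\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:ts}]
The quantity $\vartheta-\|s-x\|^2$ is the inner product of the bounded vectors $(\vartheta-\|s\|^2,2s,-1)$ and $(1,x,\|x\|^2)$. So Theorem~\ref{theo:upper}(i) gives the upper bound.

For the lower bound, take the bags of Theorem~\ref{theo:main} with $r=\lfloor L^{1/4}\rfloor$. Add two coordinates to give the shapelet and the instances unit norm, without changing any score. The resulting dimension $\ell$ satisfies $\ell+1\le r^3$. Write the blocks $(3,x)$, $x\in B$, one after another in a fixed order, and repeat cyclically until the series has length $L$. Use windows of length $\ell+1$, with $s=(3,\bu)$ and $\vartheta=2$.

Every window has squared norm at most $11$. A window equal to a block has squared distance $2-2\ip{\bu}{x}$ from $s$. Every other window starts with an entry in $[-1,1]$, so its squared distance is at least $4$. Thus (\ref{eq:ts}) gives the label of the bag with margin at least $\rho$.
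\end{proof}

\section{Proof of Theorem~\ref{theo:multi}}\label{app:multi}
We drop the term $\|z^*\|^2$ from the squared distance and list only guesses of typical length. This shortens the instances. Averaging over independent copies then makes the dropped term nearly constant.

Let $N\ge N_0$, let $T$ be large and odd, and keep $\theta=10^{-3}$. Put $A=\sqrt{4T\ln(6T^2/\theta)}$. For $(\alpha,\beta,y)\sim P_\sigma$, let $Z=\|z^*\|^2/N$. Let $R$ be the maximum of $0$ and the numbers
\[
\frac{2\ip{z}{z^*}-\|z\|^2}N=Z-\Delta(z),\qquad z\in\mathcal Z(\beta),\quad\|z\|^2\le A^2N .
\]

\paragraph{One copy.}
The variable $Z$ is independent of $y$, with $1\le Z\le T^2$ and $\E Z=T$. Each $z_j^*$ is a sum of $T$ uniform signs. Integrating Hoeffding's bound gives $\E\exp((z_j^*)^2/4T)\le3$, and Jensen's inequality gives $\E e^{Z/4T}\le3$. Hence
\[
\E\big[Z\,{\bf 1}[Z>A^2]\big]\le3T^2e^{-A^2/4T}=\theta/2 .
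\]
We always have $0\le R\le Z$. By (\ref{eq:gap}), $R=Z$ when $y=1$ and $Z\le A^2$, and $R\le Z-\theta$ when $y=-1$. With $m_0=T-3\theta/4$, it follows that
\begin{equation}\label{eq:mean}
\E[\,y(R-m_0)\mid y\,]\ge\theta/4 .
\end{equation}

\paragraph{Many copies.}
Let $J=\lceil32NT^5/\theta^2\rceil$, and choose independent uniform secrets $\sigma^1,\dots,\sigma^J$. Draw a uniform label $y$. Then draw $(\alpha^i,\beta^i)$ from $P_{\sigma^i}$ given $y$, independently for each $i$. Let $R_i$ be the value of $R$ in copy $i$. By (\ref{eq:mean}) and Hoeffding's inequality, the event
\begin{equation}\label{eq:good}
\frac yJ\sum_{i=1}^J(R_i-m_0)\ge\frac\theta8
\end{equation}
fails with probability at most $e^{-NT}$. The hard distribution is obtained by conditioning on (\ref{eq:good}).

\paragraph{The bags.}
Use $J$ orthogonal blocks of dimension $NT+1$, and one last coordinate. The shapelet $\bu_i$ has $(\sigma^i/\sqrt{NT},1)$ in block $i$, has $1$ in the last coordinate, and is then divided by $\sqrt3$. For each $i$ and each $z\in\mathcal Z(\beta^i)$ with $\|z\|^2\le A^2N$, the bag contains an instance with
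\[
\Big(2\sqrt{T/N}\,(z_j\alpha^i_j)_{j=1}^N,\ -\|z\|^2/N\Big)
\]
in block $i$ and $-m_0$ in the last coordinate. It also contains the instance whose only nonzero entry is $-m_0$ in the last coordinate.

The three parts of an instance have norms at most $2TA$, $TA$ and $TA$. So we may divide all instances by $3TA$ to place them in the unit ball. Then
\[
h_{\bu_i}(B)=\frac{R_i-m_0}{3\sqrt3\,TA}.
\]
By (\ref{eq:good}), the classifier $J^{-1}\sum_ih_{\bu_i}$ has margin at least $\theta/(42TA)$. The bag has at most $1+J(2T+1)^N\le T^{CN}$ instances.

\paragraph{Hardness.}
Removing the conditioning changes the expectation of a query by at most $2e^{-NT}$. Now replace $\beta^1,\dots,\beta^J$ by independent uniform residues, one at a time. At step $i$, fix the other secrets and average the query over the other copies given $y$. The result is a bounded function of $(\alpha^i,\beta^i,y)$ that does not depend on $\sigma^i$, so Lemma~\ref{lemm:hide} applies. After the last step, $y$ is independent of the bag. Thus Lemma~\ref{lemm:sq} applies with
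\[
\kappa=2e^{-NT}+3J\cdot0.97^{NT}\le e^{-cNT}.
\]

Finally, take $T$ to be the largest odd integer with $\theta/(42TA)\ge\rho$. Then $T=\Theta(\rho^{-2/3}\ln^{-1/3}(1/\rho))$. Take $N=\lfloor\ln r/(C\ln T)\rfloor$, which is at least $N_0$ when $r$ is at least a sufficiently large power of $1/\rho$. The product $NT$ has the claimed order. \qed

\section{Proof of Theorem~\ref{theo:lwe}}\label{app:lwe}
\paragraph{Parameters.}
For a small constant $c_1$, put
\[
T=\Big\lfloor\frac{c_1}{\sqrt\rho\,\ln\Lambda}\Big\rfloor,\qquad
b=\Big\lfloor\frac{c_1\ln r}{\ln^3\Lambda}\Big\rfloor,\qquad n=bT-1 .
\]
Let $p$ be the prime in Assumption~\ref{assu:lwe}, and let
\[
\lambda=\lceil\log_2p\rceil=O(\ln\Lambda),\qquad N=3b\lambda^2,\qquad\theta=\frac1{3\lambda^2}.
\]
Choose $c_1$ so that $1+(T+1)^N\le r$ and $\theta/(16T^2)\ge2\rho$. When $C$ is large, the hypotheses of the theorem give
\begin{equation}\label{eq:par}
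n\ge\frac{c_1^2\Lambda}{8\ln^4\Lambda},\qquad \ln r\le\frac{8n}{Cc_1^2}.
\end{equation}

\paragraph{From a sample to inner products.}
Given a sample $(a,\zeta)\in\Z_p^n\times\Z_p$, draw a uniform label $y$ and put
\[
a'=\big(-a,\ \zeta+{\bf 1}[y=1]\lfloor p/2\rfloor\big),\qquad s'=(s,1).
\]
Let $\mathcal M$ be the set of residues in $(p/4,3p/4)$. If $\zeta=a\cdot s+e$ with $|e|<p/8$, then $s'\cdot a'\in\mathcal M$ if and only if $y=1$.

We now follow~\cite{AW}. Cut $s'$ into $T$ blocks of length $b$. Let $S_t$ be the polynomial over $\Z_p$ of degree less than $b$ whose values at $1,\dots,b$ are the $t$-th block. Define $A_t$ from $a'$ in the same way. The polynomial $Q^*=\sum_tS_tA_t$ has degree at most $2b-2$, and $\sum_{j=1}^bQ^*(j)=s'\cdot a'$.

Index $N$ coordinates by triples $(j,i,k)$ with $1\le j\le3b$ and $0\le i,k<\lambda$. Note that $3b\le p$. Let $\sigma_{jik}\in\{0,1\}^T$ consist of the $i$-th bits of $S_1(j),\dots,S_T(j)$. Let $\alpha_{jik}$ consist of the $k$-th bits of $A_1(j),\dots,A_T(j)$. For $z\in\{0,\dots,T\}^N$, define
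\[
[z]_j=\sum_{i,k}2^{i+k}z_{jik}\in\Z_p .
\]
Then $[z^*]_j=Q^*(j)$, where $z^*=z^*(\sigma,\alpha)$.

\paragraph{The bags.}
Call $z$ \emph{listed} if there is a polynomial $Q$ of degree at most $2b-2$ with $[z]_j=Q(j)$ for all $j\le3b$ and $\sum_{j=1}^bQ(j)\in\mathcal M$. The bag consists of $x_0$ and the vectors $x(\alpha,z)$ of Lemma~\ref{lemm:lin}, for all listed $z$. It has size at most $r$. It can be computed in time $\poly(r,n)$ without knowing $s$.

Suppose that $|e|<p/8$. If $y=1$, then $z^*$ is listed. If $y=-1$, the polynomial $Q$ of any listed $z$ differs from $Q^*$. It therefore differs at more than $b$ of the $3b$ points, and $\Delta(z)\ge b/N=\theta$. So $\bu(\sigma)$ has margin at least $\theta/(16T^2)\ge2\rho$. Rounding the coordinates of the instances toward zero to $O(\ln\Lambda)$ bits leaves margin at least $\rho$.

\paragraph{The distinguisher.}
Suppose that a learner runs in time $t$. We may assume $t\le2^{n/2}$, since otherwise (\ref{eq:par}) finishes the proof. Run the learner on these bags, and evaluate its hypothesis on $200$ fresh ones, stopping any computation that exceeds $t$ steps. Accept if the empirical error is at most $3/8$.

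On uniform samples, the labels are independent of the bags. By Hoeffding's inequality, we accept with probability at most $0.01$. On LWE samples, each example is within total variation distance $2^{-n}$ of a $\rho$-separable distribution. So we accept with probability at least
\[
\tfrac23\cdot0.99-(t+200)2^{-n}>0.6 .
\]
After fixing the coins, this is a circuit of size $\poly(t,r,n)$ with advantage greater than $1/2$. Hence $\poly(t,r,n)\ge2^{\eta n}$. By (\ref{eq:par}), for large $C$, the factor $\poly(r,n)$ is at most $2^{\eta n/2}$. Therefore $t\ge2^{\Omega(n)}\ge\exp(c\Lambda/\ln^4\Lambda)$. \qed

\end{document}
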